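# The Training Time of Transfer Learning for Small Cell Caching with an Untrusted Source

Claude

*Autonomous unpublished manuscript*

**Abstract**—Random caching of $N$ files in a Poisson network of small base stations (SBSs) is studied. The popularity profile is unknown. The base station (BS) holds a source profile from another domain, at an unknown $\ell_1$ distance $\Delta$ from the true one. The BS must decide when to stop training. Whatever $\Delta$ is, its placement must be within $\epsilon$ of the optimal offloading loss with a fixed confidence.

Let $K$ be the mean number of cache slots in range of a user. For small $\epsilon$ and $N\ge K/\epsilon$, the minimax number of training requests is determined up to constant factors, for every $\Delta$ outside a constant-factor window around $\epsilon$. The constants depend only on the confidence and on a lower bound on the mean number of SBSs in range. An exact source requires order $\min\{K^{1/2}\epsilon^{-3/2},K^{2/3}\epsilon^{-4/3}\}$ requests. Below the window, a source error adds a verification cost, which is found with its logarithmic factors. Above the window, it adds order $K\Delta\epsilon^{-2}\log(e\epsilon/\Delta^2)$ requests, and this term saturates at $\Delta=\sqrt\epsilon$. One stopping rule attains all these rates without knowing $\Delta$.

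**Index Terms**—Caching; small cell networks; transfer learning; training time; tolerant testing.

## I. Introduction

A cache at an SBS relieves the backhaul only if it holds the files that users want. Their preferences must be learned from requests, and a single cell produces few requests compared with the size of a content library. It is therefore natural to borrow popularity data from a richer domain, such as a social network. This is known as transfer learning (TL).

Bharath, Nagananda and Poor [1] asked how long a BS must train before its random caching strategy is $\epsilon$-optimal, and how much TL shortens this time. Their TL guarantee is stated in terms of the distance between the source and target profiles. As they point out, the gain can be claimed only if this distance is known. A BS that does not know it cannot tell when training may end. This paper determines the training time with and without that knowledge.

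### A. Literature review on learning and testing popularity profiles

For a known profile, the best independent placement in a Poisson network was found in [2]. A bandit approach to unknown profiles was proposed in [3], and a TL approach in [4]. The sufficient training time of [1] grows as $N^2\log N$. Its TL analysis applies when the source matches every popularity to within about $\epsilon/N$. Time-varying profiles were treated in [5]. For a single cache of $M$ files, the minimax regret over $T$ requests has order $\sqrt{MT}$ [6], [7], which gives a training time of order $M/\epsilon^2$. These works give neither a stopping rule for a source of unknown quality nor a converse for TL.

In classification, Hanneke and Kpotufe [8] gave adaptive TL procedures. They found that ignoring one of the two samples is minimax optimal in their model. Bhattacharyya *et al.* [9] learn Gaussian distributions from advice of unknown $\ell_1$ quality by first testing the advice.

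The work closest to ours in technique is tolerant identity testing. Canonne *et al.* [10] determined its sample complexity up to a logarithmic factor, and suggested that higher moments may be needed to remove that factor. Gaussian analogues appear in [11]. The cost of these tests grows with the alphabet size, so they do not give a training time independent of $N$.

### B. Main contributions of this paper

We require the guarantee of [1] to hold for *every* target profile, and ask how early the BS can stop when the source happens to be within distance $\Delta$. Time is measured by the mean number of requests. The findings below concern the worst source profile, a fixed confidence and small $\epsilon$. The converses need $N\ge K/\epsilon$. Constants depend only on the confidence and on a lower bound on the mean number of SBSs in range.

1. If $\Delta$ is known, no training is needed for $\Delta\le\epsilon$. For $C\epsilon\le\Delta\le\sqrt\epsilon$, the training time has order $K\Delta\epsilon^{-2}\log(e\epsilon/\Delta^2)$. A source thus remains useful up to distance $\sqrt\epsilon$.
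2. If $\Delta$ is unknown, even an exact source requires order $\min\{K^{1/2}\epsilon^{-3/2},K^{2/3}\epsilon^{-4/3}\}$ requests, and this many suffice.
3. One rule, which is not given $\Delta$, is optimal up to constants for all $\Delta\le c\epsilon$ and all $\Delta\ge C\epsilon$. No logarithmic gap remains in these ranges, and the bounds do not depend on $N$.
4. The rule keeps these guarantees when the source profile is estimated from order $K/\epsilon^2$ source samples.

Several tools are borrowed. The estimate is a form of soft thresholding [12]. The scheme of learning and then applying a $\chi^2$-type test follows [13]. Normalizing by an independent sample follows [10], and screening small coordinates is familiar from sparse detection [14]. Logarithmic gains from higher moments, and converses by moment matching, were developed in [15]–[17].

The new steps are a reduction of the offloading loss to a thresholded divergence, a test for this divergence whose cost is free of $N$, and priors that match the test in each regime.

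Section II states the problem. Sections III and IV treat known and unknown distances, respectively. Section V evaluates the bounds on an example, and Section VI concludes. All proofs are in the appendices.

## II. System Model and Problem Statement

We use the network of [1]. Users and SBSs form independent Poisson point processes of densities $\lambda_u$ and $\lambda_s$. A user reaches the SBSs within distance $\gamma$, and each SBS has $M$ cache slots. Put
$$\mu\triangleq\lambda_s\pi\gamma^2,\qquad K\triangleq\mu M .$$
Requests follow an unknown profile $\mathcal P=(p_1,\dots,p_N)$. The offloading loss is measured in units of the time needed to send one file from the BS. It has the form
$$\mathcal T(x,\mathcal P)=\sum_{i=1}^Np_i\,[1-h(x_i)],\qquad x\in\mathcal X\triangleq\Big\{x\in[0,\bar x]^N:\sum_ix_i\le K\Big\}.\tag{1}$$
This covers two caching strategies.

- In [1], each slot holds file $i$ with probability $\pi_i$, independently. Here $x_i=K\pi_i$, $\bar x=K$ and $h(x)=1-\exp\{-\mu[1-(1-x/K)^M]\}$ [1, Theorem 1]. Any unused probability can be assigned without increasing the loss.
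- In [2], each SBS stores file $i$ with probability $x_i/\mu$, without duplicates. Here $\bar x=\mu$ and $h(x)=1-e^{-x}$.

**Assumption 1.** The function $h:[0,\bar x]\to[0,1]$ is nondecreasing and twice continuously differentiable, with $h(0)=0$ and $h'(0)=1$. For some $\kappa\geq1$,
$$(h')^2\le -h''\le\kappa,\qquad 1/\kappa\le\bar x\le K .$$

Both strategies satisfy this with $\kappa=1+1/\mu$. Indeed, in both cases $h=1-e^{-f}$ with $f\ge0$, $0\le f'\le1$ and $-1/\mu\le f''\le0$.

Throughout, Assumption 1 holds, $\delta\in(0,1/10]$ is fixed, and $0<\epsilon\le\epsilon_0$. The number $\epsilon_0\le\kappa^{-2}$, the constants $c,C,c_*,C_*$, and the constants implied by $\asymp$ depend only on $\kappa$ and $\delta$. Logarithms are natural unless a base is shown.

### A. The main problem addressed in this paper

Each of the $n_R\ge1$ users within the coverage radius $R$ of the BS issues requests at Poisson rate $\lambda_r$. We condition on $n_R$, which the BS knows, and measure a duration $\tau$ by $n=n_R\lambda_r\tau$. Over a duration $n$, the request counts of the files are independent $\mathrm{Poi}(np_i)$ variables.

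The BS also knows a source profile $\mathcal Q=(q_1,\dots,q_N)$. The excess loss of a placement under the true profile is
$$\mathcal E(x,\mathcal P)\triangleq\mathcal T(x,\mathcal P)-\min_{y\in\mathcal X}\mathcal T(y,\mathcal P).$$

**Definition 1** (*Training time*). A *rule* observes requests up to a stopping time $\hat n$ and then outputs $\hat x\in\mathcal X$. It may be randomized. It is *reliable at* $\mathcal P$ if
$$\Pr\nolimits_{\mathcal P}\{\hat n<\infty,\ \mathcal E(\hat x,\mathcal P)>\epsilon\}\le\delta .$$
Let $n^*(\Delta)$ be the infimum of all $n$ such that, for every $\mathcal Q$, some rule

- (a) is reliable at every $\mathcal P$, and
- (b) satisfies $\Pr_{\mathcal P}\{\hat n>n\}\le\delta$ whenever $\|\mathcal P-\mathcal Q\|_1\le\Delta$.

Define $n^\circ(\Delta)$ in the same way, with (a) required only when $\|\mathcal P-\mathcal Q\|_1\le\Delta$.

Thus $n^\circ$ is the training time when the distance bound is trusted, and $n^*\ge n^\circ$ is the training time when it is not. Both are nondecreasing in $\Delta$. Our aim is to determine them. The starting point is that small errors in a profile cost little, however many files they affect.

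**Lemma 1.** *Let $u=n\mathcal P$, $v\in[0,\infty)^N$ and $s>0$. If $\hat x$ maximizes $\sum_iv_ih(x_i)$ over $\mathcal X$, then*
$$n\,\mathcal E(\hat x,\mathcal P)\le 8Ks+3\sum_{i:\,|u_i-v_i|>2s}\frac{(u_i-v_i)^2}{u_i+v_i}.\tag{2}$$

*Proof:* See Appendix A.

## III. Estimating the Popularity Profile When the Distance Is Known

Let $C_0$ be a sufficiently large constant depending only on $\delta$. For a duration $n$, put
$$\theta\triangleq\frac{\epsilon}{16K},\qquad s\triangleq n\theta,\qquad L\triangleq2\max\Big\{0,\ \log\frac{C_0}{\epsilon s^2}\Big\}.\tag{3}$$
Let $Y_i$ be the count of file $i$. The BS moves the source prediction only as far as the count forces it to:
$$v_i\triangleq\text{the point of }\big\{y\ge0:\ |\sqrt y-\sqrt{Y_i}|\le\sqrt L\big\}\text{ nearest to }nq_i.\tag{4}$$
It then maximizes $\sum_iv_ih(x_i)$ over $\mathcal X$. With $\bar\Delta\triangleq\min\{\Delta,\sqrt\epsilon\}$, define
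$$n_{\rm L}(\Delta)\triangleq\frac{K\bar\Delta}{\epsilon^2}\log\frac{e\epsilon}{\bar\Delta^2}.\tag{5}$$

**Theorem 1.** *If $\Delta\le\epsilon$, then $n^\circ(\Delta)=0$. If $\Delta\ge\epsilon$, the estimate (4) gives $n^\circ(\Delta)\le Cn_{\rm L}(\Delta)$ for every $N$. If $\Delta\ge C_*\epsilon$ and $N\ge K/\epsilon$, then*
$$n^\circ(\Delta)\asymp n_{\rm L}(\Delta).$$

*Proof:* See Appendix B for achievability and Appendix D for the converse.

Two observations follow.

1. The accuracy condition of [1, Theorem 3] implies $2(N-1)\|\mathcal P-\mathcal Q\|_\infty<\epsilon$, and hence $\|\mathcal P-\mathcal Q\|_1\le\epsilon$. In that range, a known and trusted source profile needs no target requests.
2. For $\epsilon\ll\Delta\ll\sqrt\epsilon$, the source alone is insufficient. It nevertheless shortens training by an unbounded factor compared with $\Delta=2$, where it carries no information. The two domains must therefore be combined, in contrast with the model of [8].

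## IV. Transfer Learning When the Distance Is Unknown

The BS does not estimate $\Delta$. It tests whether the sum in (2) is small for its current estimate, and stops once the test is passed. With $\rho\triangleq\Delta/\epsilon$, define
$$n_0\triangleq\min\Big\{\frac{K^{1/2}}{\epsilon^{3/2}},\ \frac{K^{2/3}}{\epsilon^{4/3}}\Big\},\qquad
n_{\rm V}(\Delta)\triangleq\frac K\epsilon\left[\frac{\rho}{\log(e+K\rho^2)}+\frac{\rho^2}{\log^3(e+K\epsilon\rho^4)}\right].\tag{6}$$

### A. A stopping rule

The rule runs in rounds of sizes $n=2^jC_0n_0$, $j=0,1,\dots$ For each round, take $s$ and $L$ from (3), and put
$$\Gamma_1\triangleq n\epsilon^2\max\{s,s^2\},\qquad \Gamma_2\triangleq n\epsilon\min\{s,1\},$$
$$\beta\triangleq\min\Big\{1,\ \frac s8\log\Gamma_2,\ \sqrt s\,\Big(\frac18\log\Gamma_1\Big)^{3/2}\Big\}.\tag{7}$$
Call the round *short* if $s<1$, and *long* otherwise. For $t>0$ and integers $y\ge0$, let
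$$g_t(y)\triangleq\sum_{j=0}^{y}\frac{(-t)^j\,y(y-1)\cdots(y-j+1)}{((j+1)!)^2}.\tag{8}$$
A round has the following steps.

1. Collect count vectors $X,Y,Z$ over three fresh intervals, each of duration $n$.
2. In a short round, set $v_i=nq_i$ and $W_i=1$. In a long round, take $v_i$ from (4) and set $W_i=\mathbf 1\{|Z_i-v_i|>s\}$.
3. Set $a_i=v_i+s$ and $w_i=W_i/(a_i+\beta Z_i)$. Let $I=\{i:a_i<\beta,\ Z_i=0\}$. Set $\phi_i=g_{\beta/a_i}(Y_i)$ for $i\in I$, and $\phi_i=1$ otherwise.
4. Compute
$$S=\sum_{i=1}^Nw_i\phi_i\big[(X_i-v_i)^2-X_i\big].\tag{9}$$
5. If $S\le n\epsilon/1000$, stop and output a maximizer of $\sum_iv_ih(x_i)$ over $\mathcal X$. Otherwise, start the next round.

The factor $W_i$ suppresses noise from files whose errors are too small to matter. The factor $\phi_i$ uses higher moments to discount rare files that the source underestimates. It produces the logarithms in (6).

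### B. The training time

**Theorem 2.** *For every $N$ and $\mathcal Q$, the rule is reliable at every $\mathcal P$. If $\|\mathcal P-\mathcal Q\|_1\le\Delta$, then with probability at least $1-\delta$,*
$$\hat n\le\begin{cases}C\,[n_0+n_{\rm V}(\Delta)],&\text{if }\Delta\le c_*\epsilon,\\[2pt] C\,[n_0+n_{\rm L}(\Delta)],&\text{if }\Delta\ge\epsilon.\end{cases}$$

*Proof:* See Appendix C.

The next theorem shows that no rule improves on these orders, even if it is designed for one value of $\Delta$.

**Theorem 3.** *If $N\ge K/\epsilon$, then*
$$n^*(\Delta)\asymp\begin{cases}n_0+n_{\rm V}(\Delta),&\text{if }0\le\Delta\le c_*\epsilon,\\[2pt] n_0+n_{\rm L}(\Delta),&\text{if }C_*\epsilon\le\Delta\le2.\end{cases}\tag{10}$$

*Proof:* The upper bound is Theorem 2. See Appendix D for the converse.

These results have the following consequences.

1. For $\Delta\le c_*\epsilon$, the placement optimized for the source is already good enough. All of the training time is spent verifying this.
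2. For $K\ge1/\epsilon$ and $\Delta\ge C_*\epsilon$, we have $n_0\le K/\epsilon\le n_{\rm L}$. Ignorance of the distance then costs only a constant factor.
3. For $K\le1/\epsilon$, we have $n_{\rm V}\le2n_0$ whenever $\Delta\le c_*\epsilon$. Such a source error does not change the order of the training time.
4. Suppose $\lambda_u\pi R^2\ge8\log(1/\delta)$. A Chernoff bound gives $n_R\ge\lambda_u\pi R^2/2$ with probability at least $1-\delta$. On this event, a duration $n$ is a physical time of at most $2n/(\lambda_r\lambda_u\pi R^2)$. This density threshold does not depend on $N$.

As in [1], the source may be available only through samples.

**Proposition 1.** *Theorem 2 remains true if the rule uses, in place of $\mathcal Q$, the empirical profile of $m\ge CK/\epsilon^2$ i.i.d. samples from $\mathcal Q$ that are independent of the requests.*

*Proof:* See Appendix C.

## V. An Illustration of the Bounds

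The table evaluates Theorems 1 and 3 for $K=\epsilon^{-2}$ and $N\ge\epsilon^{-3}$. Entries are orders of magnitude as $\epsilon\to0$.

| Distance $\Delta$ | Trusted source, $n^\circ$ | Untrusted source, $n^*$ |
|---|---|---|
| at most $\epsilon^{3/2}$ | $0$ | $\epsilon^{-5/2}$ |
| $\epsilon^{5/4}$ | $0$ | $\epsilon^{-11/4}/\log(1/\epsilon)$ |
| $c_*\epsilon$ | $0$ | $\epsilon^{-3}/\log(1/\epsilon)$ |
| $C_*\epsilon$ | $\epsilon^{-3}\log(1/\epsilon)$ | $\epsilon^{-3}\log(1/\epsilon)$ |
| $\epsilon^{3/4}$ | $\epsilon^{-13/4}\log(1/\epsilon)$ | $\epsilon^{-13/4}\log(1/\epsilon)$ |
| at least $\epsilon^{1/2}$ | $\epsilon^{-7/2}$ | $\epsilon^{-7/2}$ |

Here $n^*$ rises by a factor of order $\log^2(1/\epsilon)$ between $c_*\epsilon$ and $C_*\epsilon$. The window excluded from (10) thus contains a transition from verifying the source to correcting it.

## VI. Concluding Remarks

The gain from TL in random caching can be obtained without knowing the distance between the source and target profiles. For large libraries, and outside a constant-factor window around $\Delta=\epsilon$, the training time was determined up to constants and was attained by a single rule.

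Inside the window, our results give only the bounds implied by monotonicity. The dependence on $\delta$ and on small $\mu$ was not optimized, and the sample size in Proposition 1 is not claimed to be necessary. The converses use a uniform source profile, so particular skewed profiles may allow earlier stopping.

## Appendix A: Proof of Lemma 1

By Assumption 1, $e^h$ is concave. Hence, with $D=h(y)-h(x)\in[-1,1]$,
$$h'(x)(y-x)\ge e^{D}-1\ge D+D^2/3.\tag{11}$$
Let $x^*$ be optimal for $\mathcal P$. Put $D_i=h(x_i^*)-h(\hat x_i)$, $d_i=u_i-v_i$ and $E=\sum_iu_iD_i=n\mathcal E(\hat x,\mathcal P)$. The first-order optimality conditions at $\hat x$ and at $x^*$, combined with (11), give
$$\sum_iv_i(D_i+D_i^2/3)\le0,\qquad \sum_iu_i(-D_i+D_i^2/3)\le0 .$$
Thus $E\le\sum_id_iD_i-\frac13\sum_iv_iD_i^2$ and $E\ge\frac13\sum_iu_iD_i^2$. Writing $E=2E-E$, we obtain
$$E\le\sum_i\big[2d_iD_i-(u_i+v_i)D_i^2/3\big].$$
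Since $h(x)\le x$, we have $\sum_i|D_i|\le2K$. The terms with $|d_i|\le2s$ therefore total at most $8Ks$. Each other term is at most $3d_i^2/(u_i+v_i)$, by maximizing over $D_i$. ∎

## Appendix B: Proof of Achievability in Theorem 1

For $s\ge1$, define
$$\ell(v,u)\triangleq(\sqrt v-\sqrt u)^2\min\Big\{1,\frac{(v-u)^2+u}{s^2}\Big\},\qquad \omega\triangleq\min\Big\{1,\frac{L+\sqrt L}{s}\Big\}.$$
To cover Proposition 1 as well, let $\mathcal P'$ be any profile with $\|\mathcal P-\mathcal P'\|_1\le\Delta$, and put
$$\chi\triangleq\sum_i\frac{(p_i'-q_i)^2}{q_i+\theta}.$$
For Theorems 1 and 2 we take $\mathcal P'=\mathcal Q$, so that $\chi=0$.

**Lemma 2.** *If $s\ge1$ and $u=n\mathcal P$, the estimate (4) satisfies*
$$\mathbb E\sum_i\ell(v_i,u_i)\le Cn\,(\epsilon/C_0+\omega\Delta+\chi),$$
*where $C$ is absolute.*

*Proof:* Fix a file and drop its index. Let $\zeta=(\sqrt Y-\sqrt u)^2$. We first show that
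$$\mathbb E\big[\zeta(1+\zeta)^2e^{\zeta/2}\big]\le C\min\{1,u\}.\tag{12}$$
The Poisson Chernoff exponent $y\log(y/u)-y+u$ is at least $(\sqrt y-\sqrt u)^2$. Hence $\Pr\{\zeta>z\}\le2e^{-z}$, which settles $u\ge1$. For $u<1$, we have $\zeta=u$ when $Y=0$, and $\zeta\le Y$ otherwise. Since $\Pr\{Y=y\}\le u/y!$ for $y\ge1$, (12) follows in this case too.

*The event $\zeta>L$.* Here $|\sqrt v-\sqrt u|\le2\sqrt\zeta$, so $(v-u)^2\le32\zeta(u+\zeta)$. Therefore
$$\ell(v,u)\le C(1+u)\,\zeta(1+\zeta)^2/s^2 .$$
By (12), this event contributes at most $Cue^{-L/2}/s^2\le Cu\epsilon/C_0$ in expectation. The sum over files is at most $Cn\epsilon/C_0$.

*The event $\zeta\le L$.* Now $u$ belongs to the interval in (4). Hence $v$ lies between $nq$ and $u$, and $|\sqrt v-\sqrt u|\le2\sqrt L$. With $d_0=|u-nq|$ and $H=|\sqrt u-\sqrt{nq}|$,
$$\ell(v,u)\le\psi\triangleq\min\{4L,H^2\}\,\min\{1,(d_0^2+u)/s^2\}.$$
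We claim that
$$\psi\le4\omega d_0\qquad\text{and}\qquad\psi\le\frac{4d_0^2}{nq+s}.\tag{13}$$

For the first bound, note that $\psi\le H^2\le d_0$. Also, the second factor of $\psi$ is at most $(d_0+\sqrt u)/s$, and the first is at most both $4L$ and $2\sqrt LH$. Since $H\sqrt u\le d_0$, we get $\psi\le(4L+2\sqrt L)d_0/s$.

For the second bound, use $H^2\le d_0^2/(u+nq)$. This suffices if $u+nq\ge s$. Otherwise $d_0^2+u\le2s(u+nq)$, so $\psi\le2d_0^2/s\le4d_0^2/(nq+s)$.

Finally, $d_0\le2n\max\{|p-p'|,|p'-q|\}$. Apply the first bound of (13) to the files with $|p-p'|\ge|p'-q|$, and the second to the rest. This gives $\sum_i\psi_i\le Cn(\omega\Delta+\chi)$. ∎

Now let $\Delta\ge\epsilon$, and fix any $c>0$. We claim that, for $C$ large enough,
$$n\ge Cn_{\rm L}(\Delta)\quad\Longrightarrow\quad s\ge1\ \text{ and }\ \omega\rho\le c.\tag{14}$$
Put $\Lambda=\log(e\epsilon/\bar\Delta^2)\ge1$. Then $s\ge(C/16)(\bar\Delta/\epsilon)\Lambda\ge1$. If $\Delta\ge\sqrt\epsilon$, then $\epsilon s^2\ge C_0$, so $L=\omega=0$. Otherwise $C_0/(\epsilon s^2)\le\epsilon/\Delta^2$. Then $L\le2\Lambda$, and $\omega\rho\le4\Lambda\rho/s\le64/C$. This proves (14).

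By (2) and (3), $n\mathcal E\le n\epsilon/2+6\sum_i\ell(v_i,u_i)$. Lemma 2, (14) and Markov's inequality give $\Pr\{\mathcal E>\epsilon\}\le\delta$, provided $C_0$ is large and $c$ is small.

If $\Delta\le\epsilon$, output a placement that is optimal for $\mathcal Q$. With $D_i$ as in Appendix A, $\mathcal E\le\sum_i(p_i-q_i)D_i\le\Delta$. ∎

## Appendix C: Proofs of Theorem 2 and Proposition 1

Put $\Gamma=\min\{\Gamma_1,\Gamma_2\}$. Substituting $s=n\epsilon/(16K)$ gives $\Gamma_1\ge(n/n_0)^2/256$. In short rounds, $\Gamma_2\ge\Gamma_1$. In long rounds, $\Gamma_2=n\epsilon\ge n/n_0$, because $K\ge1/\kappa$ and $\epsilon\le\kappa^{-2}$ imply $n_0\epsilon\ge1$. Hence, for large $C_0$,
$$\Gamma\ge\frac{n}{256\,n_0}\ge e^8,\qquad \min\{s,1\}\le\beta\le1.\tag{15}$$
In particular, long rounds have $\beta=1$ and $I=\emptyset$.

### A. The correction factor

Let $J_j$ denote the Bessel function of the first kind, and define
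$$G(z)\triangleq\sum_{j\ge0}\frac{(-z)^j}{((j+1)!)^2}=\frac{1-J_0(2\sqrt z)}{z}.$$

**Lemma 3.** *For $z\ge0$ and $Y\sim\mathrm{Poi}(u)$,*
$$\frac1{3(1+z)}\le G(z)\le\frac3{1+z},\qquad \mathbb Eg_t(Y)=G(tu),\qquad \mathbb Eg_t(Y)^2\le e^{3(t^2u)^{1/3}}.$$

*Proof:* We use the classical bounds $|J_j(x)|\le(x/2)^j/j!$ and $|J_0(x)|\le\sqrt{2/(\pi x)}$ for $x>0$ [18].

The $j$th derivative of $\Phi(z)=J_0(2\sqrt z)$ is $(-1)^jz^{-j/2}J_j(2\sqrt z)$, which has modulus at most $1/j!$. Since $G(z)=-\int_0^1\Phi'(rz)\,dr$, it follows that $|G^{(j)}|\le1/(j+1)!$. Thus $1/2\le G\le1$ on $[0,1]$. For $z\ge1$, we have $1/3\le zG(z)\le2$ and $G\le1$. These bounds give the first claim.

The second claim follows from the Poisson factorial moments.

For the third, $|g_t(y)|\le(1+t)^y$, so $g_t(Y)$ is square integrable. Parseval's identity for the Poisson–Charlier polynomials [18] gives
$$\mathbb Eg_t(Y)^2=\sum_{j\ge0}\frac{u^j}{j!}\Big(\frac{d^j}{du^j}G(tu)\Big)^2\le\sum_{j\ge0}\frac{(t^2u)^j}{(j!)^3}\le e^{3(t^2u)^{1/3}}.\qquad∎$$

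### B. Concentration of the statistic

Fix a round and condition on $v$. Write $u_i=np_i$, $d_i=u_i-v_i$ and $t_i=\beta/a_i$. The bracket in (9) has mean $d_i^2$ and variance $2u_i^2+4u_id_i^2$. Therefore
$$A\triangleq\mathbb E[S\mid v,Z]=\sum_iw_i\bar\phi_id_i^2,$$
where $\bar\phi_i=G(t_iu_i)$ on $I$ and $\bar\phi_i=1$ elsewhere. All terms of $A$ are nonnegative. Put
$$b_i\triangleq\frac{d_i^2}{a_i+\beta u_i},\qquad \mathcal B\triangleq\sum_{i\in\mathcal J}b_i .$$
Here $\mathcal J$ is the set of all files in a short round, and $\mathcal J=\{i:|d_i|>2s\}$ in a long round.

**Lemma 4.** *Given $v$, the following both hold with probability at least $1-C\Gamma^{-1/2}$, where $C$ is absolute:*

- *(i) if $\mathcal B\ge n\epsilon/9$, then $A\ge\mathcal B/36$;*
- *(ii) $|S-A|\le\max\{A,n\epsilon\}/2000$.*

*Proof of (i):* For $i\in\mathcal J$, let $\xi_i$ be the indicator that $W_i=1$ and $Z_i\le3u_i+2a_i/\beta$. When $\xi_i=1$, Lemma 3 gives $w_i\bar\phi_id_i^2\ge b_i/3$.

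The second condition fails with probability at most $1/3$, by Markov's inequality. A Poisson median is within $1$ of the mean [19]. Hence, in a long round, $|Z_i-v_i|\ge|d_i|-1>s$ with probability at least $1/2$. So $\mathbb E\xi_i\ge1/6$ in both kinds of round.

Chebyshev's inequality bounds the failure probability of the second condition by $u_i/[4(u_i+a_i/\beta)^2]$. In a long round it also gives $\Pr\{W_i=0\}\le4u_i/d_i^2$. Since $b_i\le(u_i+a_i/\beta)/\beta$, and $b_iu_i\le d_i^2$ in a long round, we obtain $b_i\Pr\{\xi_i=0\}\le5/\beta$.

Thus $\sum_{\mathcal J}\xi_ib_i$ has mean at least $\mathcal B/6$ and variance at most $5\mathcal B/\beta$. It falls below $\mathcal B/12$ with probability at most $720/(\beta\mathcal B)\le C/\Gamma_2$. This proves (i).

*Proof of (ii):* Split $S=S_1+S_2$ and $A=A_1+A_2$, where the subscript $2$ denotes the sum over $I$. Let $\eta=1/(37\cdot2000)$.

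*Files outside $I$.* Put $V=\sum_{i\notin I}w_i^2u_i^2$. Since $w_iu_i\le\sqrt V$ for $i\notin I$,
$$\operatorname{Var}(S_1\mid v,Z)\le2V+4A\sqrt V.\tag{16}$$
We bound the terms of $V$ as follows.

- If $u_i>2a_i$, then $u_i\le2d_i$, so $w_i^2u_i^2\le4w_id_i^2/s$.
- If $u_i\le2a_i$ in a short round, then $w_i^2u_i^2\le2u_i/s$.
- If $u_i\le2a_i$ in a long round, then $w_iu_i\le2W_i$. When $u_i\le4d_i^2$, this gives $w_i^2u_i^2\le8w_id_i^2$. Otherwise, we use $w_i^2u_i^2\le4W_i$ and $\mathbb EW_i\le(u_i+d_i^2)/s^2\le2u_i/s^2$.

Hence $V\le V_0+8A/\min\{s,1\}$, for a variable $V_0\ge0$ with $\mathbb EV_0\le8n/\max\{s,s^2\}$. With $A^+=\max\{A,n\epsilon\}$, it follows that $\mathbb E[V/(A^+)^2]\le16/\Gamma$.

By (16), the conditional probability that $|S_1-A_1|>\eta A^+$ is at most $6\sqrt V/(\eta^2A^+)$. (This bound is trivial when $\sqrt V>A^+$.) By Jensen's inequality, its expectation is at most $C\Gamma^{-1/2}$.

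*Files in $I$.* These occur only in short rounds. By independence of $X,Y,Z$ and Lemma 3,
$$\mathbb E(S_2-A_2)^2\le\sum_{i:\,a_i<\beta}\frac{e^{-u_i+3(t_i^2u_i)^{1/3}}}{a_i^2}\,\big(d_i^4+4u_id_i^2+2u_i^2\big).$$
Substitute $u_i^2\le u_i^2\mathbf 1\{u_i\le2a_i\}+4d_i^2$. When $u_i\le2a_i$, we have $t_i^2u_i\le2\beta^2/s$ and $u_i^2/a_i^2\le2u_i/s$. The terms with the indicator therefore total at most $(4n/s)e^{4(\beta^2/s)^{1/3}}$.

For the remaining terms, note that $1<t_i\le\beta/s$ and $|d_i|\le1+u_i$. Moreover,
$$3(t_i^2u_i)^{1/3}\le3t_i+\frac{u_i}2,\qquad \frac{d_i^2}{a_i^2}=\frac{b_i(1+t_iu_i)}{a_i}\le\frac{b_it_i(1+u_i)}{s},$$
where the first bound is the arithmetic–geometric mean inequality. The factor $e^{-u_i/2}$ absorbs the polynomial in $u_i$. Using (7), we conclude that
$$\mathbb E(S_2-A_2)^2\le C\Big[\frac ns\,e^{4(\beta^2/s)^{1/3}}+\frac{\mathcal B}s\,e^{4\beta/s}\Big]\le C\Big[\frac{(n\epsilon)^2}{\sqrt{\Gamma_1}}+\frac{\mathcal B\,n\epsilon}{\sqrt{\Gamma_2}}\Big].$$
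So $|S_2-A_2|\le\eta\max\{\mathcal B,n\epsilon\}$ except with probability $C\Gamma^{-1/2}$. When (i) holds, $\max\{\mathcal B,n\epsilon\}\le36A^+$. Adding the two parts proves (ii). ∎

### C. Reliability

Suppose that the candidate placement of a round has $\mathcal E>\epsilon$. By (2) and (3), the sum in (2) exceeds $n\epsilon/6$. If $|d_i|>2s$, then $a_i+\beta u_i\le\frac32(u_i+v_i)$. Hence $\mathcal B\ge n\epsilon/9$.

On the event of Lemma 4, we get $A\ge n\epsilon/324$ and then $S>n\epsilon/1000$. The rule does not stop in this round. By (15), the probability of ever stopping with $\mathcal E>\epsilon$ is at most $C\sum_{j\ge0}(2^jC_0)^{-1/2}$. This is at most $\delta$ for large $C_0$.

### D. Stopping time

We first bound $\mathbb EA$, dropping the file index. Since $\mathbb E[1/(1+Z)]\le1/u$, we have $\mathbb Ew\le2/(a+\beta u)$ when $a\ge\beta$. When $a<\beta$, Lemma 3 gives
$$\mathbb E[w\bar\phi]\le\frac{G(tu)}a+\min\Big\{\frac1a,\frac2{\beta u}\Big\}\le\frac6{a+\beta u}.$$

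In a short round, therefore, $\mathbb EA\le6\sum_ib_i$. Define $\omega\triangleq1/\beta$ for such rounds. Then $b\le\omega|d|$ and $b\le d^2/(nq+s)$, as in (13). The last step of the proof of Lemma 2 gives $\mathbb EA\le Cn(\omega\Delta+\chi)$.

In a long round, condition on $v$. We have $\mathbb Ew\le2/(u+v)$, and also $w\le(Z-v)^2/[s^2(Z+a)]$. The latter gives two bounds:

- if $v\ge u/2$, then $\mathbb Ew\le3(d^2+u)/[s^2(u+v)]$;
- if $v<u/2$, then $\mathbb Ew\le(u+v)/s^2\le9d^2/[s^2(u+v)]$.

Files with $u=v=0$ contribute nothing. Since $d^2/(u+v)\le2(\sqrt u-\sqrt v)^2$, we get $\mathbb E[A\mid v]\le18\sum_i\ell(v_i,u_i)$, and Lemma 2 applies.

The rule stops if $A\le n\epsilon/2000$ and Lemma 4(ii) holds. By Markov's inequality, a round of either kind fails to stop with probability at most
$$C\big(C_0^{-1/2}+\omega\rho+\chi/\epsilon\big),\tag{17}$$
where $C$ is absolute. Choose $C_0$ large and $c_*\le1$ small, so that the first two terms total at most $\delta/2$ whenever $\omega\rho\le c_*$.

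The time used up to the end of a round of size $n$ is less than $6n$, and sizes double. It thus suffices to show that $\omega\rho\le c_*$ in every round with $n\ge Cn_{\rm L}$ or $n\ge Cn_{\rm V}$, respectively. For $\Delta\ge\epsilon$, this is (14).

Let $\rho\le c_*$. Long rounds have $\omega\le1$, so only short rounds remain. There $\Gamma_2=16Ks^2$ and $\Gamma_1=16K\epsilon s^2$. Put $y_2=K\rho^2$ and $y_1=K\epsilon\rho^4$. If $n\ge16C'n_{\rm V}$ with $C'\ge1$, then
$$s\ge\frac{C'\rho}{\log(e+y_2)},\qquad s\ge\frac{C'\rho^2}{\log^3(e+y_1)}.$$
Hence $\Gamma_j\ge\max\{e^8,\ y_j/\log^6(e+y_j)\}$ for $j=1,2$. This gives $\log\Gamma_j\ge c\log(e+y_j)$ with an absolute $c$. For large $C'$, all three entries in (7) are then at least $\rho/c_*$. So $\omega\rho=\rho/\beta\le c_*$, which proves Theorem 2. ∎

### E. Proof of Proposition 1

Let $\hat{\mathcal Q}$ be the empirical source profile. Reliability holds conditionally on $\hat{\mathcal Q}$. For the stopping time, apply (17) with reference profile $\hat{\mathcal Q}$ and $\mathcal P'=\mathcal Q$. Then
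$$\chi=\sum_i\frac{(q_i-\hat q_i)^2}{\hat q_i+\theta},$$
and we may assume $m\theta\ge1$.

A file with $q_i\le\theta$ contributes at most $q_i/(m\theta)$ in expectation. There are at most $1/\theta$ other files. For each of them, $\Pr\{\hat q_i<q_i/2\}\le e^{-mq_i/8}$, so its expected contribution is at most $2/m+mq_i^2e^{-mq_i/8}\le C/m$.

Therefore $\mathbb E\chi/\epsilon\le CK/(m\epsilon^2)$. Under the stated condition on $m$, the last term of (17) has mean at most $\delta/2$. ∎

## Appendix D: Proofs of the Converses in Theorems 1 and 3

### A. Reduction to two priors

Let $C_1=6400\kappa$, and let $c_1\in(0,1)$ be small enough in terms of $\kappa$. For $\sigma\in(0,1]$, put
$$N_0=\lfloor\sigma K/(8\epsilon)\rfloor\le N,\qquad \alpha=C_1\epsilon/\sigma^2 .$$
Let $\Psi_0,\Psi_1$ be finitely supported laws of a variable $r\ge0$, and let $\nu>0$. Write $F_j$ for the mixture of $\mathrm{Poi}(\nu r)$ over $r\sim\Psi_j$.

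**Lemma 5.** *Let $\Delta\le1$ and $n\triangleq\nu N_0/4\ge300$. Suppose that*

- *(a) $\mathbb E_{\Psi_0}|r-1|\le\Delta/200$ and $\mathbb E_{\Psi_1}|r-1|\le1/200$;*
- *(b) $\Psi_1\{1\}\ge1/2$, $\Psi_1\{1+\sigma\}=\alpha$, and $\alpha e^{\nu\sigma^2}\le c_1$;*
- *(c) $\mathbb E_{\Psi_1}[(r-1)^+\mathbf 1\{r\ne1+\sigma\}]\le c_1\epsilon$;*
- *(d) the total variation distance between $F_0^{\otimes N_0}$ and $F_1^{\otimes N_0}$ is at most $1/10$.*

*Then $n^*(\Delta)\ge n$. If $\Psi_0=\Psi_1$, then also $n^\circ(\Delta)\ge n$.*

*Proof:* Let $\mathcal Q$ be uniform on $N_0$ files. Draw $r_1,\dots,r_{N_0}$ i.i.d. from one of the priors, and let $\bar r$ be their average. Set $p_i=r_i/(N_0\bar r)$ on these files, or $\mathcal P=\mathcal Q$ if $\bar r=0$. Given $r$, let the counts $X_i\sim\mathrm{Poi}(\nu r_i)$ be independent.

*Step 1: under $\Psi_1$, any placement $\hat x$ computed from $X$ and independent randomness has $\mathcal E>\epsilon$ with probability at least $0.97$.*

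Call file $i$ *raised* if $r_i=1+\sigma$. Since $\alpha\le1$ and $K\ge1/\kappa$, we have $\sigma K/\epsilon\ge6400$. The mean number $J=\alpha N_0$ of raised files therefore satisfies
$$400\le400\kappa K/\sigma\le J\le800\kappa K/\sigma .$$
By Chebyshev's inequality, at least $J/2$ files are raised with probability at least $0.99$. On this event, split $K$ equally among them. Each receives at most $\sigma/(200\kappa)\le\bar x$. Since $h(x)\ge x-\kappa x^2/2$,
$$\max_{x\in\mathcal X}\sum_ir_ih(x_i)\ge K+3\sigma K/4.\tag{18}$$

Now put $y_i=h(\hat x_i)\in[0,1]$. By (11), $\sum_i(y_i+y_i^2/3)\le K$. Hence
$$\sum_ir_iy_i-K\le\sum_i\big[(r_i-1)y_i-y_i^2/3\big].\tag{19}$$
Let $\Lambda_i$ be the likelihood ratio of $\mathrm{Poi}(\nu(1+\sigma))$ to $\mathrm{Poi}(\nu)$ at $X_i$. Call $i$ *flagged* if $\Lambda_i>\sqrt{c_1}/\alpha$. The right side of (19) is bounded by the sum of three nonnegative quantities.

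- Raised, unflagged files contribute at most $\sigma y_i$ each. Given $X$, an unflagged file is raised with probability at most $2\alpha\Lambda_i\le2\sqrt{c_1}$. The expected total is at most $2\sqrt{c_1}\,\sigma K$.
- Raised, flagged files contribute at most $\sigma^2$ each. A raised file has $\mathbb E\Lambda_i=e^{\nu\sigma^2}$, so it is flagged with probability at most $\sqrt{c_1}$. The expected total is at most $800\kappa\sqrt{c_1}\,\sigma K$.
- Other files contribute at most $(r_i-1)^+$ each. By (c), the expected total is at most $c_1\sigma K$.

For small $c_1$, Markov's inequality bounds (19) by $\sigma K/4$ with probability at least $0.99$. By (a), $\bar r\le3/2$ with probability at least $0.99$. Together with (18), these events give $\mathcal E\ge\sigma K/(3N_0)>\epsilon$.

*Step 2: simulating a rule.*

Suppose that a rule meets Definition 1 with this $n$. Listing the requests counted by $X$ in random order gives the first $\mathrm{Poi}(4n\bar r)$ terms of an i.i.d. sequence from $\mathcal P$. Use these terms to label an independent unit-rate Poisson process on $[0,n]$, and run the rule on it. This reproduces a true run unless the list is too short. If $\bar r\ge1/2$, Chebyshev's inequality bounds the probability of a short list by $3/n\le0.01$.

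We have $\|\mathcal P-\mathcal Q\|_1\le(2/N_0)\sum_i|r_i-1|$. By (a), under $\Psi_0$ both $\|\mathcal P-\mathcal Q\|_1\le\Delta$ and $\bar r\ge1/2$ hold with probability at least $0.99$. So the simulation succeeds and stops with probability at least $0.98-\delta\ge0.88$.

By (d), the same event has probability at least $0.78$ under $\Psi_1$. By Step 1, the rule then stops with $\mathcal E>\epsilon$ with probability at least $0.75$. This contradicts reliability. If $\Psi_0=\Psi_1$, reliability within distance $\Delta$ alone bounds that probability by $\delta+0.01$, which is again a contradiction. ∎

By the standard product bounds, (d) holds if either $N_0\|F_1-F_0\|_1\le0.1$ or $N_0\chi^2(F_1\|F_0)\le0.01$. Since $n_0\ge1/\epsilon$ and $n_{\rm L}\ge K/\epsilon$ for $\Delta\ge\epsilon$, the condition $n\ge300$ holds in the next two subsections when $\epsilon_0$ is small.

### B. The term $n_{\rm L}$

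Set $C_*=200C_1$, and first let $C_*\epsilon\le\Delta\le c_1\sqrt\epsilon$. Take
$$\sigma=\frac{C_*\epsilon}{\Delta},\qquad \Psi_0=\Psi_1=(1-\alpha)\delta_1+\alpha\delta_{1+\sigma},\qquad \nu=\frac{\log(1/\alpha)}{2\sigma^2},$$
where $\delta_z$ is the unit mass at $z$. Then $\alpha\sigma=\Delta/200$ and $\alpha=\Delta^2/(200C_*\epsilon)\le c_1^2$. So $\alpha e^{\nu\sigma^2}=\sqrt\alpha\le c_1$, and (a)–(d) hold. Lemma 5 gives
$$n^*(\Delta)\ge n^\circ(\Delta)\ge\frac{\nu N_0}4\asymp\frac{K\log(1/\alpha)}{\sigma\epsilon}\asymp n_{\rm L}(\Delta).$$
For $\Delta>c_1\sqrt\epsilon$, use monotonicity and $n_{\rm L}(\Delta)\asymp n_{\rm L}(c_1\sqrt\epsilon)$. This completes the proof of Theorem 1. ∎

### C. The term $n_0$

Take $\Delta=0$, $\sigma=\min\{1,(K\epsilon)^{1/3}\}$, and
$$\Psi_0=\delta_1,\qquad \Psi_1=(1-2\alpha)\delta_1+\alpha\delta_{1-\sigma}+\alpha\delta_{1+\sigma},\qquad \nu=\frac1{20C_1\epsilon\sqrt{N_0}}.$$
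Here $\alpha=C_1\max\{\epsilon,\epsilon^{1/3}K^{-2/3}\}$, which is as small as needed. Also $\nu\sigma^2\le1$, since $\sigma^3\le K\epsilon$. Thus (a)–(c) hold. For independent $r,r'\sim\Psi_1$,
$$\chi^2(F_1\|F_0)=\mathbb Ee^{\nu(r-1)(r'-1)}-1=4\alpha^2[\cosh(\nu\sigma^2)-1]\le4C_1^2\epsilon^2\nu^2=\frac{0.01}{N_0}.$$
So (d) holds, and $n^*(0)\ge\nu N_0/4\asymp\sqrt{\sigma K}\,\epsilon^{-3/2}=n_0$. By monotonicity, $n^*(\Delta)\ge cn_0$ for every $\Delta$.

### D. The term $n_{\rm V}$

Let $0<\rho\le1$ and $\sigma=1$, so that $\alpha=C_1\epsilon$. Let $\eta=c_2\rho$, where $c_2\le1/8$ is a small constant. For an integer $k\ge1$, define
$$z_j=j^2/\eta\quad(1\le j\le k),\qquad \Omega(r)=\prod_{j=1}^k(1-r/z_j),\qquad \Upsilon(r)=r(r-1)(r-2)\,\Omega(r).$$
Consider the signed measure
$$\mathfrak m=2\alpha\,\Omega(2)\sum_{z:\,\Upsilon(z)=0}\frac{\delta_z}{\Upsilon'(z)}.$$
Integration against $\mathfrak m$ is $\pm2\alpha\Omega(2)\prod_jz_j$ times the divided difference at the $k+3$ roots of $\Upsilon$. In particular, $\mathfrak m$ has total mass zero. Since $0<\Omega(2)\le1$, we have $\mathfrak m\{2\}=\alpha$ and $0<\mathfrak m\{0\}\le\alpha$. Further,
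$$|z_j\Omega'(z_j)|=\prod_{l\le k,\ l\ne j}\Big|1-\frac{j^2}{l^2}\Big|=\frac{(k-j)!\,(k+j)!}{2(k!)^2}\ge\frac12 .$$
As $z_j\ge8$, this gives $|\mathfrak m\{z_j\}|\le8\alpha/z_j^2$. Therefore
$$\sum_jz_j\,|\mathfrak m\{z_j\}|\le14\alpha\eta=14C_1c_2\Delta.\tag{20}$$

Away from the point $1$, let $\Psi_1$ and $\Psi_0$ be the positive and negative parts of $\mathfrak m$. Complete each to a probability law by an atom at $1$. These atoms have mass at least $1/2$, and $\Psi_1-\Psi_0=\mathfrak m$. By (20), conditions (a)–(c) hold for every $\nu\le1$ when $c_2$ and $\epsilon_0$ are small.

It remains to check (d). By the Hermite–Genocchi formula, a divided difference of order $l$ is $1/l!$ times an average of the $l$th derivative over the convex hull of the nodes. Apply this, with $l=k+2$, to the probability vector $\mathrm{Poi}(\nu r)$. For either norm used below,
$$\|F_1-F_0\|\le\frac{2\alpha\,(k!)^2\,\nu^{l}}{\eta^k\,l!}\ \sup_{0\le u\le\nu z_k}\big\|\partial_u^{\,l}\,\mathrm{Poi}(u)\big\|.\tag{21}$$
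Two choices of $(k,\nu)$ give the two terms of $n_{\rm V}$.

*First choice.* Take $k=\lceil\log_2(e+K\rho^2)\rceil$ and $\nu=\eta/(4k)$. Each derivative of the Poisson probability vector acts as a first difference, so $\|\partial_u^l\mathrm{Poi}(u)\|_1\le2^l$. By (21),
$$N_0\|F_1-F_0\|_1\le8N_0\alpha\nu^2(2k\nu/\eta)^k\le C_1K\eta^22^{-k}\le C_1c_2^2\le0.1 .$$
Thus (d) holds, with
$$\nu N_0\asymp\frac{K\rho}{\epsilon\log(e+K\rho^2)}.$$

*Second choice.* Take $k=\lceil\log(e+K\epsilon\rho^4)\rceil$ and $\nu=\eta^2/(e^6k^3)$. Use the norm
$$\|f\|_*^2=\sum_{y\ge0}\frac{|f(y)|^2}{\Pr\{\mathrm{Poi}(\nu)=y\}}.$$
For complex $z$, direct summation gives $\|(e^{-z}z^y/y!)_y\|_*=e^{|z-\nu|^2/(2\nu)}$. Since $\nu z_k\le\sqrt{l\nu}$, Cauchy's estimate on circles of radius $\sqrt{l\nu}$ bounds the supremum in (21) by $l!\,(l\nu)^{-l/2}e^{2l}$. Therefore
$$\|F_1-F_0\|_*\le2e^4\alpha\nu\big(e^2k^{3/2}\sqrt\nu/\eta\big)^k=2e^4\alpha\nu e^{-k}.$$
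Because $F_0\ge\frac12\mathrm{Poi}(\nu)$ pointwise,
$$N_0\chi^2(F_1\|F_0)\le2N_0\|F_1-F_0\|_*^2\le C_1^2K\epsilon\,\eta^4e^{-2k}\le C_1^2c_2^4\le0.01 .$$
Thus (d) holds again, with
$$\nu N_0\asymp\frac{K\rho^2}{\epsilon\log^3(e+K\epsilon\rho^4)}.$$

For each choice, Lemma 5 gives $n^*(\Delta)\ge\nu N_0/4$ when this number is at least $300$. When it is smaller, the same bound follows from $n^*(\Delta)\ge cn_0\ge300$. Hence $n^*(\Delta)\ge c\,n_{\rm V}(\Delta)$ for $\Delta\le\epsilon$. Together with the two preceding subsections, this proves Theorem 3. ∎
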